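# Limits to the decomposition of time series with anomalies in the presence of seasonality and a trend of growing degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series containing anomalies can be decomposed into an anomaly component, a polynomial trend, a seasonal pattern and noise. Existing guarantees hold the degree of the trend fixed. We determine how the best achievable error depends on it. Consider $n$ observations with independent standard Gaussian noise, a trend of degree at most $Q\le n^{3/4}$, and a known period $P$ whose number of cycles exceeds a constant multiple of $Q+1$. Allow at most $K$ collective or point anomalies, with $K$ fixed, covering at most a fraction $\rho\in[K/n,\,1/2-\eta]$ of the series, with $\eta>0$ fixed. We prove that the minimax squared error of the decomposition is of order
$$\log n+P+Q+Q\sqrt{\rho}\,\log(Q+1)+(Q^2/n)^{4K-2}e^{Q^2/n}.$$
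For $P=o(n)$, a consistent decomposition therefore exists exactly when $Q^2/n-\log n+(4K-2)\log\log n\to-\infty$. For degrees between $\log n+P$ and $\sqrt n$, the parametric rate is attainable exactly when $\rho=O(1/\log^2Q)$, whereas the existing theory assumes $\rho=O(1/Q)$.

## 1 Introduction

Telling abrupt departures from gradual change is a long-standing problem in statistics. Jumps in an otherwise smooth function were studied, for example, by Korostelev (1987) and Spokoiny (1998), and Pein (2021) estimates the two parts of a signal that is the sum of a step function and a smooth function. In anomaly detection the step function returns to a baseline after each departure. The CAPA algorithm of Fisch et al. (2022) finds such collective anomalies, together with point anomalies, when the baseline is constant.

Zhang, Pein and Eckley (2025) allow the baseline to vary. Their method, STAD, is designed for the model
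$$Y=A+T+S+\varepsilon,\tag{1}$$
where $A$ contains the anomalies, $T$ is a polynomial of degree $Q$, and $S$ has period $P$. They show that each component is estimated with squared error of order $\log n$, provided that the anomalies are strong, well separated, and cover less than a fraction $1/\max\{4(Q+1),8\}$ of the series. Other recent methods also fit trend, seasonality and changepoints jointly (Grantham, 2026).

The degree enters the theory of STAD through this fraction, through a tolerance of $4^{Q+1}$ on the estimated locations, and through unspecified constants. It matters because raising $Q$ is the only way in which (1) can accommodate a complicated trend. The application in Zhang et al. (2025) already considers degrees up to ten. To our knowledge, it is not known which of these dependencies are unavoidable.

Approximation theory suggests that some of them are. A polynomial that is bounded on an equispaced grid can be larger by a factor $\exp(cQ^2/n)$ near its ends (Coppersmith and Rivlin, 1992; Rakhmanov, 2007). The $\ell_2$ version in Erdélyi (2014) points to $\sqrt{n\log n}$ as the order of a critical degree. However, those results concern polynomials alone. They do not cover several anomalies of unknown location and length, seasonality, or noise.

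This article gives the minimax risk of the decomposition (1), up to constants, jointly in $n$, $P$, $Q$ and the anomalous fraction $\rho$. We assume a fixed number $K$ of anomalies, $\rho$ bounded below one half, $Q\le n^{3/4}$, and sufficiently many seasonal cycles. The sum $A+T+S$ can be estimated at the rate $\log n+P+Q$, and separating its components costs two further terms.

The first is $Q\sqrt\rho\log(Q+1)$. It arises because the trend can absorb all of a long anomaly except the neighbourhoods of its end points. Its logarithm is the price of an unknown location, as in the work on jumps cited above. The second is $(Q^2/n)^{4K-2}e^{Q^2/n}$, and comes from short anomalies clustered at an end of the series. The exponential factor is the classical one. The power is an analogue of the exponent $2K-1$ in sparse super-resolution (Donoho, 1992; Demanet and Nguyen, 2015). Most of our work goes into showing that no other configuration is harder, and that neither term carries an additional factor $\log n$.

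Section 2 describes an estimator that attains the rate, and Section 3 states the main theorem. Section 4 shows that, once $Q$ is a suitable power of $\log n$, the assumptions on the anomalies in Zhang et al. (2025) no longer ensure detection by any method. It also shows that the least squares version of STAD is inconsistent from degrees of order $\log^2n$ onwards.

## 2 Methodology

The estimator has three steps.

**Step 1: Anomaly estimation.** Project out trend and seasonality, and fit the anomalies by least squares, with extra weight on a bounded number of contrasts at the two ends of the series.

**Step 2: Refinement for low degrees.** If $Q<n^{1/10}$ and $P<n^{1/5}$, estimate the trend from block sums of the data, subtract it, and fit the anomalies again.

**Step 3: Trend and seasonality estimation.** Subtract the estimated anomalies $\hat A$, and obtain $(\hat T,\hat S)$ by least squares.

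### 2.1 Model

We observe (1) in $\mathbb R^n$, with $\varepsilon\sim\mathcal N(0,\sigma_0^2I)$. The *trend* lies in the space $\mathcal P_Q$ of polynomials of degree at most $Q$, evaluated at $1,\dots,n$. The *seasonality* lies in the space $\mathcal S_P$ of $P$-periodic vectors whose entries sum to zero. The *anomaly component* lies in
$$\mathcal A(K,\rho)=\Big\{\sum_{k=1}^K\mu_k\mathbf 1_{(b_k,e_k]}:\ \mu_k\in\mathbb R,\ \ 0\le b_k\le e_k\le n,\ \ \sum_{k=1}^K(e_k-b_k)\le\rho n\Big\}.$$
End points are integers, and intervals may be empty or overlap. Point anomalies are intervals of length one and count towards $K$. Magnitudes and spacings are unrestricted.

We use the loss of Zhang et al. (2025), and its minimax risk,
$$\mathrm{Loss}=\max\big\{\|\hat A-A\|^2,\ \|\hat T-T\|^2,\ \|\hat S-S\|^2\big\},\qquad \mathcal R=\inf_{\hat A,\hat T,\hat S}\ \sup_{A,T,S}\ \mathbb E\,\mathrm{Loss},$$
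where $\|\cdot\|$ is the Euclidean norm. Throughout,
$$t=Q^2/n,\qquad(\nabla f)_\tau=f_{\tau+1}-f_\tau .$$
We write $H$ for the orthogonal projection onto $\mathcal P_Q$, set $\Pi=I-H$, and let $\Pi_*$ be the projection onto $(\mathcal P_Q+\mathcal S_P)^\perp$.

### 2.2 Anomaly estimation

The boundary contrasts are used when $t\ge t_0$, where $t_0$ depends only on $K$ and is given in Appendix A.4. Put
$$q=\lfloor n/Q\rfloor,\qquad \nu=4K+1,\qquad d=Q+\nu q+4K.$$
For a length $N$ close to $n$, let $v\in\mathbb R^{N-1}$ be the residual from regressing the first unit vector on polynomials of degree at most $d$. For $x=1,\dots,N-1$ define
$$G_N(x)=\omega(x)\frac{v_x}{\|v\|},\qquad \omega(x)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^{2\nu},\qquad \theta=\arcsin\sqrt{x/N}.\tag{2}$$
Let $\mathcal G$ consist of the vectors $\nabla^\top\big((x/t)^jG_n(x)\big)_x\in\mathbb R^n$, $j=0,\dots,4K$, and their time reversals. For $t<t_0$ let $\mathcal G$ be empty. With $\Pi_V$ the projection onto $V=\operatorname{span}\{\Pi_*g:g\in\mathcal G\}$, Step 1 computes
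$$\hat A\in\operatorname*{argmin}_{A'\in\mathcal A(K,\rho)}\ \|\Pi_*(Y-A')\|^2+\log(n)\,\|\Pi_V(Y-A')\|^2.\tag{3}$$
This requires at most $(n+1)^{2K}$ linear least squares fits and no knowledge of $\sigma_0$.

### 2.3 Initial trend estimation for low degrees

Step 2 shortens the series, so that the search over locations costs $\log Q$ instead of $\log n$. For a large constant $C_0=C_0(K,\eta)$, put
$$N_0=\lceil C_0(Q+1)^2\rceil,\qquad \ell=P\lfloor n/(PN_0)\rfloor,\qquad N=\lfloor n/\ell\rfloor,$$
and define $(\Sigma f)_j=\ell^{-1/2}\sum_{(j-1)\ell<i\le j\ell}f_i$ for $j=1,\dots,N$.

Apply Steps 1 and 3 to $\Sigma Y$, with period $1$, degree $Q$, and the class $\mathcal A(3K,\rho+(2K+1)/N)$. Let $\tilde T\in\mathcal P_Q$ be the polynomial that $\Sigma$ maps to the resulting trend estimate. Finally, replace $\hat A$ by the estimator (3) for degree $0$, applied to $Y-\tilde T$.

## 3 Theory

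We fix $K\ge1$ and $\eta\in(0,1/2)$. The parameters $P$, $Q$ and $\rho$ may depend on $n$, subject to two assumptions.

**Assumption 1.** $K/n\le\rho\le1/2-\eta$.

The lower limit leaves room for $K$ point anomalies. The value $1/2$ cannot be reached, because an anomaly on the first half of the series and the opposite anomaly on the second half differ by a constant.

**Assumption 2.** $Q\le n^{3/4}$ and $n/P\ge8(4K+1)(Q+1)$.

The first condition is mild, as the risk is already larger than $e^{\sqrt n}$ at $Q=n^{3/4}$. The second prevents the trend and the anomalies from imitating a seasonal pattern.

**Theorem 1.** *Assume the model of Section 2.1 and Assumptions 1 and 2. Let*
$$\psi=\log n+P+Q+Q\sqrt\rho\,\log(Q+1)+t^{4K-2}e^{t}.$$
*There are constants $c,C,n_0>0$, depending only on $K$ and $\eta$, such that the following hold for $n\ge n_0$.*

*(i) The estimator of Section 2 satisfies $\sup_{A,T,S}\mathbb E\,\mathrm{Loss}\le C\sigma_0^2\psi$.*

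*(ii) Every estimator satisfies $\sup_{A,T,S}\mathbb P(\mathrm{Loss}\ge c\sigma_0^2\psi)\ge1/4$.*

*In particular, $\mathcal R$ is of order $\sigma_0^2\psi$.*

The theorem determines when a logarithmic error is possible, how long the anomalies may be, and where consistency ends.

**Corollary 1.** *Under the conditions of Theorem 1, as $n\to\infty$:*

*(i) $\mathcal R=O(\sigma_0^2\log n)$ if and only if $P+Q+Q\sqrt\rho\log(Q+1)=O(\log n)$.*

*(ii) If $\log n+P=O(Q)$ and $Q=O(\sqrt n)$, then $\mathcal R=O(\sigma_0^2Q)$ if and only if $\rho=O(1/\log^2Q)$.*

*(iii) If $P=o(n)$, then $\mathcal R/(n\sigma_0^2)\to0$ if and only if*
$$Q^2/n-\log n+(4K-2)\log\log n\to-\infty.$$

*Proof of Theorem 1 and Corollary 1.* See Appendix A. ∎

For fixed $P$ and $\rho<1/2$, part (i) says that the rate $\log n$ of Zhang et al. (2025) extends to degrees of order $\log n/\log\log n$, and no further.

## 4 Application to STAD

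### 4.1 Effect of the degree on detectability

Zhang et al. (2025) also prove that all anomalies are found. Their Assumption 1 requires $\mu_k^2(e_k-b_k)\ge\sigma_0^2(\log n)^\alpha$ for some $\alpha>1$, and gaps of more than three times the longest anomaly that leave room for their differencing lag. Their Assumption 2 bounds the total length. We read the former with $\mu_k^2$ in place of the printed $\mu_k$, and the latter as a fraction of $n$, as their proofs do.

**Proposition 1.** *Let $L$ and $Q$ be integers with $1\le L\le n/10$ and $1\le Q\le\sqrt{Ln}$. Put $w=\lceil\sqrt{Ln}/Q\rceil$ and $m=\lfloor L/w\rfloor$, and suppose $m\ge2$. There are $m$ signals, each the sum of a trend in $\mathcal P_Q$ and one anomaly of length $L$ at distance at least $4L$ from both ends, whose common magnitude satisfies*
$$\mu^2L\ge\sigma_0^2\,m\log(m)/48,$$
*and for which the uniform mixture of the laws of $Y$ is within total variation distance $m^{-1/4}/2$ of pure noise.*

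*Proof.* See Appendix A.6. ∎

Note that $m\ge\lfloor Q\sqrt{L/n}/2\rfloor$. Take $P$ fixed, $Q=\lceil(\log n)^{2\alpha}\rceil$ and $L=\lfloor n/(10(Q+1))\rfloor$. Then $\mu^2L/\sigma_0^2$ is at least of order $\sqrt Q\log Q$, so both of their assumptions hold for large $n$. Nevertheless, any method whose false alarm probability tends to zero misses one of these anomalies with probability tending to one.

### 4.2 Effect of the degree on the sampling procedure

STAD selects its trend from fits to a collection $\mathcal U$ of random subsamples. By construction, each subsample omits the first or the last of $2(Q+1)$ segments of nearly equal length. The resulting extrapolation is costly.

**Proposition 2.** *Let $P=1$, $Q\ge3$ and $n\ge3(Q+1)$. Run STAD with least squares fits, as in its theory, with the true degree supplied, and with subsamples of at least $Q+1$ points. For every signal, with probability at least $1/2$,*
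$$\|\hat T-T\|^2\ge\frac{\sigma_0^2\,4^{\sqrt Q}}{16\,n\,|\mathcal U|^2}.$$

*Proof.* See Appendix A.6. ∎

With at most $n$ subsamples, this version of STAD is inconsistent for $Q\ge9\log^2n$. By Corollary 1, the problem remains solvable up to $Q=(1-o(1))\sqrt{n\log n}$.

## 5 Discussion

For a bounded number of anomalies, Theorem 1 identifies the cost of the polynomial degree up to constants. A single anomaly covering a fixed fraction of the series raises this cost from $Q$ to $Q\log Q$, and anomalies near the ends set the limit of consistency. The first-order threshold $\sqrt{n\log n}$ persists under the separation conditions of Zhang et al. (2025), see Remark 1.

We have not tracked the dependence of the constants on $K$, and we give no rates for the anomaly locations. The estimator uses $K$, $\rho$, $P$ and $Q$, and its exhaustive search is intended as a theoretical benchmark. A fast adaptive method with the same guarantee remains to be found.

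## Appendix A: Proofs

Section A.2 removes the seasonality. Sections A.3 and A.4 show how well a difference of two anomaly components can be approximated by a polynomial. Sections A.5 and A.6 contain the upper and lower bounds, which are combined in Section A.7.

### A.1 Additional notations

We take $\sigma_0=1$ and $n$ large. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$ and $\eta$. A *jump* of $f$ is an index $\tau$ with $(\nabla f)_\tau\ne0$, and a *run* is an interval on which $f$ is constant. The $i$th unit vector is $\mathbf e_i$.

For an interval $I=(u,u']$, let $\|f\|_I$ and $\bar f_I$ be the norm and mean of $f$ on $I$. Put $a^I_\tau=(\tau-u)(u'-\tau)$ and
$$E_1^I(f)=\sum_{u<\tau<u'}a_\tau^I(\nabla f)_\tau^2,\qquad E_2^I(f)=\sum_{u<\tau<u'-1}a^I_\tau a^I_{\tau+1}(\nabla^2f)_\tau^2 .$$
We omit $I$ when it is the whole series. Let $\mathcal L=\nabla^\top\operatorname{diag}(a_\tau)\nabla$, which is tridiagonal, and $\lambda_k=k(k+1)$. The next lemma collects classical facts on discrete Chebyshev polynomials.

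**Lemma 1.** *Let $\varphi_0,\dots,\varphi_{N-1}$ be the orthonormal polynomials on a series of length $N$. Then $\mathcal L\varphi_k=\lambda_k\varphi_k$ and*
$$E_1(f)=\sum_k\lambda_k\langle f,\varphi_k\rangle^2,\qquad E_2(f)=\sum_k\lambda_k(\lambda_k-2)\langle f,\varphi_k\rangle^2 .$$
*Moreover,*
$$\zeta_j:=\sum_{k\ge j}\varphi_k(1)^2=\prod_{l=1}^j\frac{N-l}{N+l-1},$$
*and $-\log\zeta_j=j^2/N+O(1+j^4/N^3)$ for $j\le N/2$.*

*Proof.* The matrices of both quadratic forms are symmetric. Their weights vanish at $\tau=0,N$ and at $\tau=-1,0,N-1,N$, respectively, so they act on polynomials without boundary corrections. They map $x^k$ to $k(k+1)x^k$ and to $(k-1)k(k+1)(k+2)x^k$, plus lower order terms. This proves the first statements.

The value at the end point and the norm of the discrete Chebyshev polynomials (Szegő, 1975, Section 2.8) give
$$\varphi_k(1)^2=\frac{(2k+1)\,((N-1)!)^2}{(N-1-k)!\,(N+k)!}.$$
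Hence the two expressions for $\zeta_j$ have the same decrements, and both equal one at $j=0$. The $l$th factor is $(1-y)/(1+y)$ with $y=(2l-1)/(2N-1)$. Its logarithm is $-2y+O(y^3)$, which gives the expansion. ∎

In particular, for $p\in\mathcal P_Q$ and any $f$,
$$\begin{aligned}&E_1(p)\le(Q+1)^2\|p\|^2, &&E_2(p)\le(Q+1)^2E_1(p),\\ &\|\Pi f\|^2\le E_1(f)/(Q+1)^2, &&\|f-\bar f_I\|_I^2\le E^I_1(f)/2.\end{aligned}\tag{4}$$

### A.2 Seasonality

**Lemma 2.** *Suppose Assumption 2 holds.*

*(i) For $T\in\mathcal P_Q$ and $S\in\mathcal S_P$, we have $\|T\|+\|S\|\lesssim\|T+S\|$.*

*(ii) Let $D$ have at most $4K$ jumps. Write $D=p+s+\Pi_*D$, where $p\in\mathcal P_Q$ and $s$ is $P$-periodic with mean zero over a period. Then $\|s\|\lesssim\|\Pi_*D\|$, and hence $\|\Pi D\|\lesssim\|\Pi_*D\|$.*

*Proof.* Let $s$ be $P$-periodic with mean zero over a period, let $p\in\mathcal P_Q$, and let $I$ have length $N\ge8P(Q+1)$. The middle half of $I$ contains at least $N/(4P)$ disjoint intervals $I'$ of length $P$. On each of them,
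$$\|s\|_{I'}\le\|s+p\|_{I'}+\|p-\bar p_{I'}\|_{I'},\qquad a^{I'}_\tau\le2(P/N)^2a^I_\tau.$$
By (4), $\sum_{I'}\|p-\bar p_{I'}\|_{I'}^2\le\|p\|_I^2/64$. Since $\|s\|_I^2\le8\sum_{I'}\|s\|_{I'}^2$, we get $\|s\|_I\le4\|s+p\|_I+\|p\|_I/2$. The triangle inequality yields
$$\|s\|_I\le9\|s+p\|_I.\tag{5}$$

For (i), let $\bar s$ be the mean of $S$ over a period, and apply (5) to $S-\bar s$ and $T+\bar s$. As $S$ is orthogonal to constants, $\|S\|\le\|S-\bar s\|\le9\|T+S\|$.

For (ii), take a run $I$ of $D$ of length at least $n/(4K+1)$, on which $D$ equals $\mu$, say. There $s+(p-\mu)=-\Pi_*D$, so (5) applies. Periodicity gives $\|s\|\lesssim\|s\|_I$. ∎

### A.3 Jumps away from the boundary

We first show that a function close to a step function cannot have a large gradient without a large second difference.

**Lemma 3.** *If $D$ has at most $4K$ jumps and $|I|\ge4K+2$, then $E_1^I(f)\lesssim\|f-D\|_I^2+E_2^I(f)$ for every $f$.*

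*Proof.* Write $f=f_1+f_2$, where $f_1$ is the least squares line on $I$, with slope $\beta$. Lemma 1 gives
$$\|f_2\|_I^2+E_1^I(f_2)\le E_2^I(f),\qquad E_1^I(f)\le\beta^2|I|^3+E_1^I(f_2).$$
The vector $D$ has a run in $I$ of length $l\ge\max\{2,|I|/(4K+1)\}$. Therefore
$$\beta^2l(l^2-1)/12\le\|f_1-D\|_I^2\le2\|f-D\|_I^2+2\|f_2\|_I^2.$$
The left side is at least a constant multiple of $\beta^2|I|^3$. ∎

The next lemma replaces $\|p\|$ in the first inequality of (4) by the approximation error, which may be much smaller. Its proof uses the local scale of polynomial approximation familiar from Ditzian and Totik (1987).

**Lemma 4.** *There is a constant $C_1=C_1(K)\ge1$ with the following property. If $D$ has at most $4K$ jumps, and each jump $\tau$ satisfies*
$$\min\{\tau,n-\tau\}\ge C_1(Q+1)^2/n,\tag{6}$$
*then $E_1(HD)\lesssim(Q+1)^2\|\Pi D\|^2$.*

*Proof.* Put $p=HD$, $R=\Pi D$ and $M=B(Q+1)$. The constant $B\ge2$ is chosen at the end, and until then no implied constant depends on it. Define
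$$h(x)=\big(x(n-x)/M^2+n^2/M^4\big)^{1/2},\qquad 0\le x\le n.$$
Then $h\le n/2$ and $|h'|\le1/2$. For $1\le\kappa<n$, with $\delta_\kappa=\min\{\kappa,n-\kappa\}$,
$$a_\kappa/M^2\asymp h(\kappa)\min\{\delta_\kappa,h(\kappa)\}.\tag{7}$$
Indeed, if $\delta_\kappa\ge n/M^2$, then $h(\kappa)^2\asymp a_\kappa/M^2$ and $h(\kappa)\le\sqrt2\,\delta_\kappa$. Otherwise $h(\kappa)\asymp n/M^2$ and $h(\kappa)\ge\delta_\kappa$.

Let $h_0=8K+8$ and $C_1=2B^2h_0^2$. By (6), every jump has $h\ge h_0$. Hence $(\nabla p)_\kappa=-(\nabla R)_\kappa$ whenever $h(\kappa)<h_0$, and these indices contribute at most $4h_0^2\|R\|^2$ to $E_1(p)/M^2$.

For each $1\le\tau<n$ with $h(\tau)\ge h_0/2$, let
$$I_\tau=\big(\tau-\lfloor h(\tau)\rfloor,\ \tau+\lfloor h(\tau)\rfloor\big]\cap(0,n].$$
These windows have at least $4K+2$ points and the following properties.

- If $\kappa\in I_\tau$, then $h(\tau)/2\le h(\kappa)\le3h(\tau)/2$. Consequently $\sum_{\tau:\kappa\in I_\tau}1/h(\tau)\lesssim1$.
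- If $\kappa\in I_\tau$, then $a_\kappa^{I_\tau}\le|I_\tau|\min\{\delta_\kappa,|I_\tau|\}\lesssim a_\kappa/M^2$, by (7).
- If $h(\kappa)\ge h_0$, there are $\gtrsim h(\kappa)$ indices $\tau$ with $|\tau-\kappa|\le h(\kappa)/4$. Each has $7/8\le h(\tau)/h(\kappa)\le9/8$, so $\lfloor h(\tau)\rfloor-|\tau-\kappa|\ge h(\kappa)/2$. By (7), each has $a_\kappa^{I_\tau}\gtrsim a_\kappa/M^2$.

Apply Lemma 3 to $p$ on $I_\tau$, divide by $h(\tau)$, and sum over $\tau$. Together with (4), this gives
$$\frac{E_1(p)}{M^2}\lesssim\|R\|^2+\frac{E_2(p)}{M^4}\le\|R\|^2+\frac1{B^2}\,\frac{E_1(p)}{M^2}.$$
For $B$ large enough, the last term can be absorbed into the left side. ∎

**Proposition 3.** *Let $D$ be as in Lemma 4, with at most $\beta n$ non-zero entries, where $\beta\le1-\eta$. Then*
$$\|D\|^2\lesssim(1+Q\sqrt\beta)\,\|\Pi D\|^2.$$

*Proof.* For any $f$ on an interval,
$$(\max f-\min f)^2\le8\|f\|\,\|\nabla f\|.\tag{8}$$
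To see this, subtract the mean, which does not increase $\|f\|$. Then the positive part $f_+$ vanishes somewhere, so $\max f_+^2\le\sum_\tau|\nabla(f_+^2)_\tau|\le2\|f\|\|\nabla f\|$. The same holds for the negative part.

Again let $p=HD$ and $R=\Pi D$. The vector $D$ vanishes on a run of length at least $\eta n/(4K+1)$. Its middle third contains a point $z$ with $p_z^2=R_z^2\lesssim\|R\|^2/n$, and $\min\{z,n-z\}\gtrsim n$.

Fix $i$ and put $\theta_i=(Q+1)\big(n\min\{i,n+1-i\}\big)^{-1/2}$. By concavity of $a_\tau$, we have $(Q+1)^2/a_\tau\lesssim\theta_i^2$ for $\min\{i,z\}\le\tau<\max\{i,z\}$. By Lemma 4, the norm of $\nabla p$ on this stretch is $\lesssim\theta_i\|R\|$.

The stretch consists of at most $4K+1$ runs of $D$. On each run $p$ equals a constant minus $R$, so by (8) its squared oscillation is $\lesssim\theta_i\|R\|^2$. At a jump $\tau$ in the stretch, Lemma 4 and (6) give
$$(\nabla p)_\tau^2\lesssim\frac{(Q+1)^2}{a_\tau}\|R\|^2\lesssim\min\{1,\theta_i^2\}\|R\|^2\le\theta_i\|R\|^2.$$
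As $\theta_i\ge1/n$, it follows that $p_i^2\lesssim\theta_i\|R\|^2$. The sum of $\theta_i$ over at most $\beta n$ indices is $\lesssim(Q+1)\sqrt\beta$. Summing $D_i^2\le2R_i^2+2p_i^2$ over the support of $D$ completes the proof. ∎

### A.4 Jumps near the boundary

Set
$$\Lambda=4K\cdot2^{6K},\qquad \gamma=1/(3+4^\nu\Lambda),\qquad t_0=2^{4K+1}/\gamma.$$
Note that $t\le\sqrt n$ when $Q\le n^{3/4}$.

**Lemma 5.** *Let $t\ge t_0$, $Q\le n^{3/4}$ and $0\le n-N\lesssim t$. The vector $G=G_N$ in (2) has the following properties.*

*(i) For every polynomial $F$ of degree at most $4K$, the vector $\nabla^\top(FG)\in\mathbb R^N$ is orthogonal to all polynomials of degree at most $Q$.*

*(ii) $|G(x)|\lesssim(1+x/t)^{-4K-1}|v_x|/\|v\|$.*

*(iii) $|G(1)|\gtrsim e^{-t/2}$, and $|G(x+1)|\ge\Lambda|G(x)|$ for $1\le x\le\gamma t-1$.*

*Proof.* The window $\omega$ is a power of the Fejér kernel, and is a polynomial in $x$ of degree $\nu(q-1)$. If $p$ has degree at most $Q$, then $F\omega\nabla p$ has degree at most $d$, and so is orthogonal to $v$. This proves (i).

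Part (ii) follows from $\omega(x)\le\min\{1,N/(q^2x)\}^\nu$ and $N/q^2\le4t$.

For (iii), let $x\le\gamma t$. Then $q\theta\le(\pi/2)\sqrt{2\gamma}\le1$, so $4^{-\nu}\le\omega(x)\le1$. Now use Lemma 1 for length $N-1$. We have
$$v_x=\sum_{k>d}\varphi_k(1)\varphi_k(x),\qquad v_1/\|v\|=\zeta_{d+1}^{1/2}.$$
Since $d=Q+O(n/Q)$, $n-N=O(t)$ and $1\le t\le\sqrt n$, we get $(d+1)^2/(N-1)=t+O(1)$ and $d^4/N^3=O(1)$. This gives the bound on $G(1)$.

For $k>d$ put $u_x=(-1)^{x-1}\varphi_k(1)\varphi_k(x)$, so that $u_1>0$, and put $u_0=0$. The eigenvalue equation reads
$$a_{x-1}(u_x+u_{x-1})+a_x(u_{x+1}+u_x)=\lambda_ku_x,\qquad a_0=0.$$
For $x\le\gamma t$ we have $a_{x-1},a_x\le\gamma tn\le\gamma\lambda_k$. Thus $0\le u_{x-1}\le u_x$ implies $u_{x+1}\ge(1/\gamma-3)u_x=4^\nu\Lambda u_x$. By induction this holds throughout the range. Summing over $k>d$ and multiplying by $\omega$ proves (iii). ∎

By (i), (ii) and the Cauchy–Schwarz inequality, every $g\in\mathcal G$ satisfies
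$$g\perp\mathcal P_Q,\qquad\|g\|\lesssim1,\qquad\|g\|_1\lesssim\sqrt t.\tag{9}$$

We can now prove the main deterministic inequality. Multiplying by a polynomial that vanishes at unwanted jumps is the annihilation idea behind Prony's method. Two further points are needed here. All the resulting contrasts lie in one space of bounded dimension, which avoids a factor $\log n$. Also, only $2K$ of the $4K$ jumps are free, which gives the exact power of $t$.

**Proposition 4.** *Let $Q\le n^{3/4}$ and $\rho\le1/2-\eta$. Let $D$ be the difference of two elements of $\mathcal A(K,\rho)$, and put $Z^2=\sum_{g\in\mathcal G}\langle g,D\rangle^2$. For some $c_1=c_1(K)>0$,*
$$\|D\|^2\lesssim(1+Q\sqrt\rho)\|\Pi D\|^2+\mathbf 1_{\{t\ge t_0\}}\,t^{4K-2}e^t\big(Z^2+e^{-c_1t}\|\Pi D\|^2\big).$$

*Proof.* Suppose first that $t\ge t_0$. Write $D$ as a combination of at most $2K$ indicators of non-empty intervals. Form the graph whose edges are these intervals and whose vertices are their end points. It has at most $4K$ vertices, and they include all jumps. Put $\Delta_\tau=(\nabla D)_\tau$.

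By the pigeonhole principle we can choose:

- $x_0\in\{2^{-j}\gamma t:1\le j\le4K+1\}$ such that no vertex lies in $(x_0,2x_0]$;
- $x_1\in\{2^j\lceil8C_1t\rceil:0\le j\le4K\}$ such that no jump $\tau$ has $\min\{\tau,n-\tau\}\in(x_1,2x_1]$.

Then $1\le x_0<x_1$, and both are of order $t$.

*1. Jumps in $[1,x_0]$.* For each connected component contained in $[1,x_0]$, call its smallest vertex *dependent*. Call the other vertices in $[1,x_0]$ *free*, and let $\mathcal F$ be the set of free vertices. Every component has a vertex that is not free. Hence $|\mathcal F|$ is at most the number of edges, so $|\mathcal F|\le2K$.

Each edge contributes opposite jumps at its two ends. Therefore a dependent vertex $x$ satisfies
$$\Delta_x=-\sum_\kappa\Delta_\kappa,\tag{10}$$
where the sum is over the other vertices of its component. These are free and larger than $x$.

Let $W(y)=\prod_\kappa(1-y/\kappa)$, with the product over all vertices $\kappa>2x_0$. Then $2^{-4K}\le W\le1$ on $[1,x_0]$. For $\tau\in\mathcal F$ put
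$$U_\tau(y)=\prod_{\kappa\in\mathcal F\setminus\{\tau\}}(y-\kappa),\qquad z_\tau=U_\tau(\tau)W(\tau)G_n(\tau)\Delta_\tau .$$
As a polynomial in $y/t$, the product $U_\tau W$ has degree at most $4K$ and coefficients $O(t^{2K-1})$. It vanishes at every jump other than $\tau$ and the dependent vertices. By the definition of $\mathcal G$,
$$\Big|z_\tau+\sum_{x\text{ dependent}}U_\tau(x)W(x)G_n(x)\Delta_x\Big|\lesssim t^{2K-1}Z.\tag{11}$$

Substitute (10), and consider one resulting pair $(x,\kappa)$, with $l=\kappa-x\ge1$. Distinct vertices are at least one apart, so $|x-\kappa'|\le(1+l)|\kappa-\kappa'|$ for $\kappa'\in\mathcal F\setminus\{\kappa\}$. Hence
$$|U_\tau(x)|\le\prod_{\kappa'\in\mathcal F}|x-\kappa'|\le(1+l)^{2K}|U_\kappa(\kappa)|.$$
By Lemma 5(iii), the pair contributes at most
$$2^{4K}(1+l)^{2K}\Lambda^{-l}|z_\kappa|\le2^{6K}\Lambda^{-1}|z_\kappa|=|z_\kappa|/(4K).$$
There are at most $2K$ pairs, so the sum in (11) is at most $\frac12\max_\kappa|z_\kappa|$ in absolute value. It follows that $\max_\tau|z_\tau|\lesssim t^{2K-1}Z$. Using $|U_\tau(\tau)|\ge1$, Lemma 5(iii), and then (10), we obtain
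$$|\Delta_\tau|\lesssim2^{-\tau}\,t^{2K-1}e^{t/2}Z\qquad\text{for all }\tau\le x_0.\tag{12}$$

*2. Jumps in $(x_0,x_1]$.* Let $\tau$ be such a jump, and put $x=\lfloor x_0\rfloor$. Restrict $D$ to $(\tau-x,n]$ and relabel this interval as $(0,N]$, so that the jump is at position $x$. Let $F(y)=\prod_\kappa(y-\kappa)/(x-\kappa)$, with the product over the other jumps of the restriction. Then
$$|F(y)|\le(1+|y-x|)^{4K}\lesssim t^{4K}(1+y/t)^{4K}.$$
The inner product of $\nabla^\top(FG_N)$ with the restriction equals $G_N(x)\Delta_\tau$. By Lemma 5(i), it is unchanged when $D$ is replaced by $\Pi D$. By Lemma 5(ii), it is therefore $O(t^{4K}\|\Pi D\|)$. Lemma 5(iii) gives
$$|\Delta_\tau|\lesssim2^{-x_0}\,t^{4K}e^{t/2}\|\Pi D\|.\tag{13}$$

*3. The remaining part of the series.* Let $I=(x_1,n-x_1]$. The jumps of $D$ inside $I$ are further than $x_1\ge C_1(Q+1)^2/|I|$ from its ends. Moreover, $D$ has at most $2\rho n\le(1-\eta)|I|$ non-zero entries. Restriction to $I$ does not increase the distance to the polynomials, so Proposition 3 on $I$ gives
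$$\|D\|_I^2\lesssim(1+Q\sqrt\rho)\|\Pi D\|^2.$$
On $(0,x_1]$ we have $D=D_{x_1+1}-\sum_{\tau\le x_1}\Delta_\tau\mathbf 1_{(0,\tau]}$. Since $D$ is constant on $(x_1,2x_1]$,
$$\|D\|_{(0,x_1]}\le\|D\|_I+\sum_{\tau\le x_1}\sqrt\tau\,|\Delta_\tau|.$$
Insert (12) and (13), and recall that $x_0\asymp t$. The right end is treated by time reversal. This proves the claim for $t\ge t_0$.

*4. The case $t<t_0$.* If $C_1(Q+1)^2\le n$, then (6) holds for every jump and Proposition 3 applies directly. Otherwise, use the case already proved with degree $Q'=\lceil\sqrt{t_0n}\rceil$, which satisfies $Q\le Q'\lesssim Q+1$. For this degree $t$ is bounded, and (9) bounds $Z$ by a multiple of the distance from $D$ to $\mathcal P_{Q'}$. That distance is at most $\|\Pi D\|$. ∎

### A.5 Upper bounds

**Proposition 5.** *Suppose Assumption 2 holds and $\rho\le1/2-\eta$. The estimator given by Steps 1 and 3 satisfies $\mathbb E\,\mathrm{Loss}\lesssim\psi+Q\sqrt\rho\log n$.*

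*Proof.* Let $D=\hat A-A$. The vector $\Pi_*D$ lies in one of at most $(n+1)^{4K}$ fixed subspaces of dimension at most $2K$. Let $\xi$ be the largest norm of a projection of $\varepsilon$ onto one of them. From $\mathbb E\,e^{\xi^2/4}\le2^K(n+1)^{4K}$ and Jensen's inequality, $\mathbb E\,\xi^2\lesssim\log n$.

The criterion (3) does not involve $T$ or $S$. Comparing its values at $\hat A$ and $A$ gives
$$\|\Pi_*D\|^2+\log(n)\|\Pi_VD\|^2\le2\xi\|\Pi_*D\|+2\log(n)\|\Pi_V\varepsilon\|\,\|\Pi_VD\|.$$
By the Cauchy–Schwarz inequality, the left side is at most $4\xi^2+4\log(n)\|\Pi_V\varepsilon\|^2$. As $\dim V\le8K+2$,
$$\mathbb E\|\Pi_*D\|^2\lesssim\log n,\qquad\mathbb E\|\Pi_VD\|^2\lesssim1.\tag{14}$$

Write $D=p+s+\Pi_*D$ as in Lemma 2(ii). For $g\in\mathcal G$, (9) and $\|s\|_\infty^2\le2(P/n)\|s\|^2$ give
$$|\langle g,D\rangle|\le|\langle\Pi_*g,D\rangle|+|\langle g,s\rangle|\lesssim\|\Pi_VD\|+\sqrt{tP/n}\,\|\Pi_*D\|.$$
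Assumption 2 implies $tP/n\le Q/n\le n^{-1/4}$, so $\mathbb E Z^2\lesssim1$. Proposition 4 and Lemma 2(ii) now yield
$$\mathbb E\|D\|^2\lesssim(1+Q\sqrt\rho)\log n+\mathbf 1_{\{t\ge t_0\}}t^{4K-2}e^t\big(1+e^{-c_1t}\log n\big).$$
If $t\ge\frac14\log n$, then $e^{-c_1t}\log n\lesssim1$. If $t_0\le t<\frac14\log n$, the whole last term is $\lesssim\sqrt n\le Q$. This proves the bound for $\hat A$.

For any anomaly estimate with error $D$, Step 3 gives $(\hat T-T)+(\hat S-S)=(I-\Pi_*)(\varepsilon-D)$. By Lemma 2(i),
$$\mathbb E\,\mathrm{Loss}\lesssim P+Q+\mathbb E\|D\|^2,\tag{15}$$
which completes the proof. ∎

The error of $\hat A+\hat T+\hat S$ is $\Pi_*D+(I-\Pi_*)\varepsilon$. Thus (14) also gives the rate $\log n+P+Q$ for the sum, as stated in Section 1.

**Proposition 6.** *Suppose Assumptions 1 and 2 hold, $Q<n^{1/10}$ and $P<n^{1/5}$. The estimator including Step 2 satisfies $\mathbb E\,\mathrm{Loss}\lesssim\psi$.*

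*Proof.* For large $n$ we have $n/(2N_0)\le\ell\le n/N_0$, and so $N_0\le N\le2N_0$. Let $T^\circ$ be $T$ plus the mean of $S$ over a period. Since $P$ divides $\ell$,
$$\Sigma Y=\Sigma A+\Sigma T^\circ+\Sigma\varepsilon.$$
Here $\Sigma\varepsilon$ is standard Gaussian and $\Sigma T^\circ$ is a polynomial of degree at most $Q$. Each anomaly covers a stretch of whole blocks and at most two partial blocks. Hence $\Sigma A\in\mathcal A(3K,\rho')$ with $\rho'=\rho+(2K+1)/N$.

Choose $C_0\ge10$ so large that Proposition 5 applies to this series with $(3K,\eta/2)$ in place of $(K,\eta)$. We have $Q^2/N\le1$, $\log N\lesssim\log(Q+2)$ and $Q\sqrt{\rho'}\lesssim Q\sqrt\rho+1$. The trend $\Sigma T^\circ$ is therefore estimated with risk
$$\lesssim1+Q+Q\sqrt\rho\log(Q+1)\lesssim\psi.$$

Next we show that $\Sigma$ is stably invertible on $\mathcal P_Q$. Let $I_1,\dots,I_N$ be the blocks, with the leftover observations added to the last one. For $p\in\mathcal P_Q$ we have $|(\Sigma p)_j-\sqrt\ell\,\bar p_{I_j}|\le\|p-\bar p_{I_j}\|_{I_j}$. As $|I_j|\le2\ell$,
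$$\|p\|^2\le4\|\Sigma p\|^2+5\sum_j\|p-\bar p_{I_j}\|^2_{I_j}.$$
The function $xy/(x+y)$ increases in both arguments, so $a_\tau^{I_j}\le(2\ell/n)a_\tau$. By (4), the last sum is at most $\ell(Q+1)^2\|p\|^2/n\le\|p\|^2/10$. Thus $\|p\|^2\le8\|\Sigma p\|^2$. It follows that $\tilde T$ is well defined and $\mathbb E\|\tilde T-T^\circ\|^2\lesssim\psi$.

Finally, let $D$ be the error of the refitted anomaly component, and take $\Pi_*$ and $\xi$ for degree $0$. Comparing the values of the criterion as before gives $\|\Pi_*D\|\le2\xi+2\|\tilde T-T^\circ\|$. Proposition 4 and Lemma 2(ii), both for degree $0$, give $\|D\|\lesssim\|\Pi_*D\|$. Hence $\mathbb E\|D\|^2\lesssim\psi$, and (15) completes the proof. ∎

### A.6 Lower bounds

We use the standard second moment method for mixtures (Ingster and Suslina, 2003) in the following form.

**Lemma 6.** *Suppose the Gram matrix $\Gamma$ of $f_1,\dots,f_m\in\mathbb R^n$ has operator norm at most $\frac12\log m$. Then the uniform mixture of the laws $\mathcal N(f_j,I)$ is within total variation distance $m^{-1/4}/2$ of $\mathcal N(0,I)$.*

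*Proof.* The $\chi^2$ divergence equals $m^{-2}\sum_{j,k}(e^{\Gamma_{jk}}-1)$. The entrywise $r$th power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes r}$, so its entries sum to at most $m\|\Gamma\|^r$. Expanding the exponential gives $\chi^2\le e^{\|\Gamma\|}/m\le m^{-1/2}$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

*Proof of Proposition 1.* For $j=0,\dots,m-1$, let $b_j=4L+jw$ and $A_j=\mathbf 1_{(b_j,b_j+L]}$. Let $F_j$ be the trapezoid that rises linearly from $0$ to $1$ on $[b_j,b_j+w]$ and falls back to $0$ on $[b_j+L,b_j+L+w]$.

The vectors $A_j-F_j$ have disjoint supports and squared norms at most $2w$. The gradients $\nabla F_j$ also have disjoint supports, on which $a_\tau\le6Ln$. Hence $E_1(F_j)\le12Ln/w\le12Q^2w$. By (4), for any coefficients $\beta_j$,
$$\Big\|\Pi\sum_j\beta_jA_j\Big\|^2\le\big(\sqrt{2w}+\sqrt{12w}\big)^2\sum_j\beta_j^2\le24w\sum_j\beta_j^2 .$$
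Take $\mu^2=\log(m)/(48w)$, so that $\mu^2L\ge m\log(m)/48$. Pair the anomaly $\mu A_j$ with the trend $-\mu HA_j$. The resulting means are $\mu\Pi A_j$, and Lemma 6 applies to them. ∎

The next lemma constructs the least favourable anomalies at the boundary.

**Lemma 7.** *Let $t\ge2$ and $Q\le n^{3/4}$. There is a vector $D$, supported on $\{1,\dots,2K\}$, with $\|\Pi D\|\le1$ and $\|D\|^2\gtrsim t^{4K-2}e^t$.*

*Proof.* Let $D_0=(\mathcal L-\lambda_{Q+1}I)^{2K-1}\mathbf e_1$. It has the required support because $\mathcal L$ is tridiagonal. Let $X$ be a random variable that takes the value $\lambda_k$ with probability $\varphi_k(1)^2$. Then $\mathbb EX=\langle\mathbf e_1,\mathcal L\mathbf e_1\rangle=n-1$, and Jensen's inequality gives
$$\|D_0\|^2=\mathbb E(X-\lambda_{Q+1})^{4K-2}\ge(Q^2/2)^{4K-2}.$$
The $l$th factor of $\zeta_k$ in Lemma 1 is at most $e^{-l/(2n)}$. Therefore
$$\zeta_k/\zeta_{Q+1}\le\exp\{-(\lambda_k-\lambda_{Q+1})/(4n)\},\qquad k>Q.\tag{16}$$
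So, conditionally on $X\ge\lambda_{Q+1}$, the variable $(X-\lambda_{Q+1})/(4n)$ is stochastically smaller than a standard exponential variable. Consequently
$$\|\Pi D_0\|^2\le(4K-2)!\,(4n)^{4K-2}\zeta_{Q+1}\lesssim n^{4K-2}e^{-t}.$$
Rescaling $D_0$ proves the lemma. ∎

**Remark 1.** Fix $j$. The tridiagonal form of $\mathcal L$ shows that $\mathbf e_j=f(\mathcal L/n)\mathbf e_1$, for a polynomial $f$ of degree $j-1$ with coefficients bounded in terms of $j$. By (16), $\|\Pi\mathbf e_j\|^2=O_j(t^{2j-2}e^{-t})$ for $t\ge2$ and $Q\le n^{3/4}$. If $t\ge(1+\delta)\log n$ for a fixed $\delta>0$, the magnitude of a single anomaly at position $j$ therefore cannot be estimated to within $\sqrt n$. For fixed $P$ and large enough $j$, this anomaly meets the separation conditions of Zhang et al. (2025).

*Proof of Proposition 2.* As $P=1$, the initial seasonal estimate of STAD is zero. Thus $\hat T$ is one of the least squares fits $\hat T_U$, $U\in\mathcal U$, computed from $Y$. Condition on $\mathcal U$, which is independent of the noise.

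Up to time reversal, $U\subset(0,n-x]$ with $x\ge n/(2(Q+1))-1/2\ge n/(3(Q+1))$. Let $p$ be the Chebyshev polynomial of degree $Q$ for the interval $[0,n-x]$. Then $\|p\|_U^2\le n$. Since $4x/(n-x)\ge1/Q$,
$$p(n)\ge\tfrac12\big(1+Q^{-1/2}\big)^Q\ge2^{\sqrt Q-1}.$$
The variance of $\hat T_U(n)$ is the maximum of $f(n)^2/\|f\|_U^2$ over non-zero $f\in\mathcal P_Q$, so it is at least $4^{\sqrt Q}/(4n)$. A Gaussian variable lies within $\theta$ standard deviations of a given number with probability at most $\theta$. Take $\theta=1/(2|\mathcal U|)$ and a union bound over $\mathcal U$. ∎

### A.7 Proof of Theorem 1

*Part (i).* If $Q\ge n^{1/10}$, then $\log n\lesssim\log(Q+1)$. If $Q<n^{1/10}$ and $P\ge n^{1/5}$, then $Q\log n\lesssim P$. In both cases Proposition 5 gives the claim. Proposition 6 covers the remaining case.

*Part (ii).* It suffices to treat each term of $\psi$ separately. Suppose two priors give laws of $Y$ within total variation distance $1/2$, while their anomaly components are always at least $r$ apart. By the usual reduction to testing, every estimator then has $\|\hat A-A\|\ge r/2$ with probability at least $1/4$ for some parameter value.

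1. *The terms $Q$ and $P$.* Set the other two components to zero. This leaves a Gaussian location model of dimension $k=Q+1$ or $k=P-1$. In such a model no estimator has a smaller worst-case probability of squared error at least $k/4$ than the observation itself, for which this probability is $\mathbb P(\chi^2_k\ge k/4)\ge1/2$.

2. *The term $\log n$.* Apply Lemma 6 to the $n$ point anomalies $(\frac12\log n)^{1/2}\mathbf e_j$.

3. *The term $Q\sqrt\rho\log(Q+1)$.* We may assume that $Q$ exceeds a large constant and that $\sqrt\rho\log(Q+1)\ge1$, since otherwise the term is $O(Q)$. Apply Proposition 1 with $L=\lfloor\rho n/5\rfloor$. Its conditions hold because $L\gtrsim n/\log^2n$ and $Q^2\le n^{3/2}$. We have $m\gtrsim Q\sqrt\rho\ge Q/\log(Q+1)$, and hence $m\log m\gtrsim Q\sqrt\rho\log(Q+1)$.

4. *The term $t^{4K-2}e^t$.* We may assume $t\ge2$. With $D$ from Lemma 7, put $A=D\,\mathbf 1_{(0,K]}$ and $A'=-D\,\mathbf 1_{(K,2K]}$. Both lie in $\mathcal A(K,\rho)$, as $\rho n\ge K$. Give them the trends $-HD$ and $0$. The two means differ by $\Pi D$, so the total variation distance is below $1/2$, while $A-A'=D$. ∎

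*Proof of Corollary 1.* Parts (i) and (ii) follow by comparing the terms of $\psi$. In (iii), all terms but the last are $o(n)$. The last term is increasing in $t$. At $t=\log n-(4K-2)\log\log n+x$, with $x$ fixed, its ratio to $n$ converges to $e^x$. This gives the stated condition. ∎

## References

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23:970–983.

Demanet, L. and Nguyen, N. (2015). The recoverability limit for superresolution via sparsity. arXiv:1502.01385.

Ditzian, Z. and Totik, V. (1987). *Moduli of Smoothness*. Springer.

Donoho, D. L. (1992). Superresolution via sparsity constraints. *SIAM Journal on Mathematical Analysis*, 23:1309–1331.

Erdélyi, T. (2014). Coppersmith–Rivlin type inequalities and the order of vanishing of polynomials at 1. arXiv:1406.2560.

Fisch, A. T. M., Eckley, I. A., and Fearnhead, P. (2022). A linear time method for the detection of collective and point anomalies. *Statistical Analysis and Data Mining*, 15:494–508.

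Grantham, M. (2026). GRACE: A general, exact changepoint calculus. arXiv:2609.28831.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Korostelev, A. P. (1987). On minimax estimation of a discontinuous signal. *Theory of Probability and Its Applications*, 32:727–730.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878v1.

Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Annals of Mathematics*, 165:55–88.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Annals of Statistics*, 26:1356–1378.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Zhang, Y., Pein, F., and Eckley, I. A. (2025). Detection of collective and point anomalies in the presence of trend and seasonality. arXiv:2508.21128.
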